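# How much order does Good–Turing need for Markov samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Good–Turing (GT) estimator of missing mass uses only the histogram of a sample. It can be inconsistent for Markov samples, and the estimators known to work for all mixing chains use either the positions of the symbols or a growing number of blocks. We ask how much of the order is needed. From one histogram, no estimator is uniformly consistent: over chains with mixing parameter $\tau>1$, the minimax squared-error risk tends to $(1-\tau^{-2})^2/4$. Two histograms suffice if the sample is cut in the right place. From the histograms of the first quarter and the last three quarters, an explicit estimator has risk $O(1/n)$ for each fixed $\tau$, and risk $\tau/n$ up to logarithms uniformly in $\tau$. It needs no knowledge of $\tau$ and no assumption on alphabet size, rank or reversibility. From the histograms of the two halves, every estimator has worst-case risk at least of order $(\ln n)^{-12}$. More generally, almost every cut allows the rate $1/n$ up to logarithms, while a cut at a critical point of a Legendre polynomial allows at best a logarithmic rate.

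## 1 Introduction

The missing mass of a sample is the total probability of the symbols that it does not contain. For i.i.d. samples, the GT estimator [1] attains the minimax squared-error rate $1/n$ [2]. It is computed from counts alone, which matters when the data are released as frequency tables.

Chandra, Thangaraj and Rajaraman [3] studied GT for stationary Markov samples. They related its bias to the matrices $P^{\sim x}$ obtained by zeroing one column of the transition probability matrix (t.p.m.), and proved a $1/n$ rate for rank-2 chains. For sticky chains, GT has to be rescaled by a factor that depends on the holding probability [4]. For general chains with mixing time $T$, the windowed estimator of Pananjady, Muthukumar and Thangaraj [5] has risk $T/n$ up to a logarithm. Skorski [6] removed the logarithm. The estimator of [5] uses the positions of the symbols, and that of [6] uses about $\sqrt{n/T}$ blocks. Both are tuned using a bound on $T$.

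These results leave open whether the failure of GT is a defect of its formula or a consequence of discarding the order. We show that it is the latter, and that one well-placed cut restores the $1/n$ rate.

The obstruction for one histogram is a form of the classical confusion between true and apparent contagion [7]. Two histograms are used in deleted estimation for language models [8], and a contrast between one and two histograms has been found for adaptively collected samples [9]. We know of no earlier result of this kind for Markov missing mass. The dependence on the cut resembles Ungar's theorem [10] that the integrals over spherical caps of one radius determine a function, except for a countable dense set of radii.

## 2 Missing stationary mass from histograms

Let $X^n=(X_1,\dots,X_n)$, $n\ge2$, be a stationary Markov chain on a finite alphabet $\mathcal X$, with t.p.m. $P$ and stationary distribution $\boldsymbol\pi$. All three are unknown. Write $N_x$ for the number of occurrences of $x$ and $I(\cdot)$ for an indicator. The missing stationary mass and the GT estimator are
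$$M_0=\sum_x\pi_xI(N_x=0),\qquad \widehat M_0^{\rm GT}=\frac1n\sum_xI(N_x=1).$$

We measure memory by
$$\tau(P)=1+\sum_{t\ge1}\bar d(t),\qquad \bar d(t)=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}.$$
This is within absolute constant factors of the mixing time. It equals $1$ for i.i.d. samples. It equals $1/\beta$ for the sticky chain, which redraws its state from $\boldsymbol\pi$ with probability $\beta$ and otherwise holds. Let $\mathcal P_\tau$ be the class of chains with $\tau(P)\le\tau$, on alphabets of any size.

For a *cut* $\theta\in(0,1)$, let $N_x'$ and $N_x''$ count the occurrences of $x$ in the first $\lfloor\theta n\rfloor$ samples and in the remaining samples. We study the minimax risk
$$\inf_{\widehat M}\ \sup_{P\in\mathcal P_\tau}E[(\widehat M-M_0)^2].$$
It is denoted $R^{(1)}_n(\tau)$ when $\widehat M$ may use only $(N_x)_x$, and $R_n^{(2)}(\tau,\theta)$ when $\widehat M$ may use only $(N'_x,N''_x)_x$. With the whole sequence available, the minimax risk has order $\tau/n$ once $n\ge C\tau\ln n$ [4, 5, 6].

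Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend at most on $\theta$ unless stated otherwise.

## 3 Main Results

### 3.1 One histogram

**Theorem 1.** For every $\tau\ge1$,
$$\lim_{n\to\infty}R_n^{(1)}(\tau)=\tfrac14(1-\tau^{-2})^2 .$$
The limit is attained by $\widehat M_0^{\rm GT}+\frac12(1-\tau^{-2})$.

So any amount of memory defeats every function of the histogram, and a constant shift of GT is asymptotically the best one.

### 3.2 Two histograms

#### 3.2.1 The estimator

Visits to a rare state arrive in clusters of geometric size, as in the Poisson clumping picture [11]. This suggests the following *cluster model* with parameters $(\mu,p)$. There are $l\sim{\rm Poisson}(\mu)$ clusters. Their sizes are independent and geometric on $\{1,2,\dots\}$ with mean $1/p$. Each cluster falls independently in the first part with probability $\theta$, and otherwise in the second.

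Let $\Pi=(\Pi',\Pi'')$ be the two totals and let $m=\mu/p$. For a state $x$, the mean $m$ corresponds to $n\pi_x$. The parameter $p$ plays the role of the slope $(1-\lambda^{\sim x})/\pi_x$ examined in [3], where $\lambda^{\sim x}$ is the Perron eigenvalue of $P^{\sim x}$. We need a function of $\Pi$ with mean $me^{-\mu}$ for *all* $(\mu,p)$.

Let $B_{i,j}$ be a ${\rm Beta}(i,j)$ variable, with $B_{0,j}=0$ and $B_{i,0}=1$. Define
$$U_lg(\theta)=\sum_{i=0}^l\binom li\theta^i(1-\theta)^{l-i}\,E\,g(B_{i,l-i}).$$
This is the genuine Bernstein–Durrmeyer operator [12]. We will see that the weight $H(i,j)=(i+j)E\,g(B_{i,j})$ satisfies $E[H(\Pi)\mid l]=(l/p)\,U_lg(\theta)$. The task is therefore to solve $U_lg(\theta)=I(l=1)$.

Let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, with $L_k(0)=1$. For $k\ge1$, let $\psi_k(u)=\int_0^uL_k$. The eigenstructure in the next lemma is known [12].

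**Lemma 1.** For $l\ge1$, put $\lambda_{l,k}=\prod_{i=1}^k\frac{l-i}{l+i}$, with $\lambda_{l,0}=1$. The operator $U_l$ fixes linear functions, and $U_l\psi_k=\lambda_{l,k}\psi_k$. Moreover, $E\psi_k(B_{i,j})=0$ for $k\ge i+j$, and
$$\sum_{k=0}^{l-1}(-1)^k(2k+1)\lambda_{l,k}=I(l=1).\tag{1}$$

*Proof.* Appendix A.1.

This gives a formal solution whenever no $\psi_k(\theta)$ vanishes. We damp it by Euler summation, a device used for unseen species in [13, 14]. For an integer $D\ge4$, let $\chi_k=\Pr({\rm Bin}(D,\frac12)\ge k)$ and
$$g_D(u)=1+\sum_{k=1}^D\chi_k(-1)^k(2k+1)\frac{\psi_k(u)}{\psi_k(\theta)},\qquad H_D(i,j)=(i+j)\,E\,g_D(B_{i,j}),$$
with $H_D(0,0)=0$. Our estimator is
$$\widehat M_\theta=\frac1n\sum_xH_D(N_x',N_x''),\qquad D=\lceil10\ln n\rceil.\tag{2}$$
A singleton has weight $1$, as in GT. More generally, $H_D(N,0)=H_D(0,N)=N$. For $\theta=1/4$, the weights of $(1,1)$, $(1,2)$ and $(2,1)$ tend to $-10/3$, $1/3$ and $-31/3$ as $D\to\infty$.

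#### 3.2.2 Minimax rate

**Theorem 2.** There is an absolute constant $C$ such that, for all $n\ge2$ and $\tau\ge1$,
$$\sup_{P\in\mathcal P_\tau}E[(\widehat M_{1/4}-M_0)^2]\le\frac Cn\min\{\tau^C,\ \tau(\ln n)^{19}\}.$$

With the i.i.d. lower bound [2], this gives $R_n^{(2)}(\tau,1/4)=\Theta(1/n)$ for each fixed $\tau$. For $\tau>1$, two is thus the least number of histograms that attains the rate of the fully ordered sample.

### 3.3 Position of the cut

**Theorem 3.**

1. For Lebesgue-almost every $\theta$, the estimator (2) gives $R_n^{(2)}(\tau,\theta)\le C\tau(\ln n)^{19}/n$ for all $n\ge 2$ and $\tau\ge1$.
2. Suppose that $L_k'(\theta)=0$ for some $k\ge2$. For every $\tau>1$ there is $c=c(\theta,k,\tau)>0$ such that, for large $n$,
$$R_n^{(2)}(\tau,\theta)\ge c\,(\ln n)^{-4(k+1)}.$$
In particular, $R_n^{(2)}(\tau,1/2)\ge c(\ln n)^{-12}$. These lower bounds hold even for reversible chains.

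The cuts in part 2 are dense in $(0,1)$, since they interlace the zeros of the Legendre polynomials.

The defect of the middle cut is already visible for a symbol that occurs three times. All three occurrences lie in the same half with probability $1$, $1/2$ or $1/4$, according as they form one, two or three clusters. Hence two clusters look exactly like a $1:2$ mixture of one cluster and three clusters.

## 4 Conclusion and Future Directions

One histogram does not determine the missing stationary mass of a mixing chain. Two histograms determine it at the rate $1/n$ for a cut at one quarter, and at best logarithmically for a cut at one half.

We have not optimised the powers of $\tau$ and $\ln n$, and we make no claim about performance at practical sample sizes. Two questions remain open: the exact rate at the middle cut, and whether a fixed number of histograms attains $C\tau/n$ uniformly in $\tau$.

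## 5 Proof of Theorem 2 and Theorem 3, Upper bound

### 5.1 Properties of the weights

Call $\theta$ *regular* if $\inf_{k\ge1}k^3|\psi_k(\theta)|>0$. The *increments* of a function $h$ at $(i,j)$ are $h(i,j)-h(i-1,j)$ and $h(i,j)-h(i,j-1)$, whenever the arguments are nonnegative.

**Lemma 2.** The cut $1/4$ is regular, and so is almost every cut.

**Lemma 3.** Let $\theta$ be regular and $D\ge4$.

1. On $[0,1]$, $|g_D|$ and $|g_D'|$ are at most $CD^5$. All increments of $H_D$ are at most $CD^5$ in absolute value.
2. $|g_D(u)-g_D'(\theta)(u-\theta)|\le CD^9|u-\theta|^3$ for $u\in[0,1]$.
3. In every cluster model, $|EH_D(\Pi)-me^{-\mu}|\le CmD^2e^{-D/8}$.

**Lemma 4.** Let $\theta=1/4$, $D\ge4$ and $N=i+j\ge1$. The increments of $H_D$ at $(i,j)$ are at most $CN^6$ in absolute value. They are at most $C$ in absolute value if $|i-N/4|\le N/16$. The constants do not depend on $D$.

*Proofs.* Appendices A.2–A.4.

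### 5.2 Properties of the chain

Fix $P\in\mathcal P_\tau$ and discard the states with $\pi_x=0$. Put
$$b=\lceil2\tau\rceil,\qquad w=2b\lceil2\log_2n\rceil,\qquad\epsilon=w/n .$$
The function $\bar d$ is nonincreasing and submultiplicative. Hence $\bar d(b)\le1/2$ and $\delta:=\bar d(w/2)\le n^{-2}$.

Let $N_x(J)$ count the visits to $x$ during a time interval $J$, and define
$$m_x=n\pi_x,\qquad G_x=\sum_{t=0}^{b-1}P^t(x,x)\in[1,b],\qquad \kappa_x=\Pr(N_x([1,w])>0),$$
$$p_x=\Pr(N_x([1,w])=0\mid X_0=x),\qquad\mu_x=m_xp_x .$$
The strong Markov property at the first visit gives $EN_x([1,w+b])\ge\kappa_xG_x$. Therefore
$$\kappa_x\le2\epsilon\, m_x/G_x.\tag{3}$$

**Lemma 5.** For every integer $q\ge2$ and every interval $J\subseteq[1,n]$,
$$\big\|N_x(J)-|J|\pi_x\big\|_q\le C_q\sqrt{G_x(G_x+m_x)} .$$
The same bound holds conditionally on $X_s=x$, for any $s\in[1,n]$.

**Lemma 6.** Suppose that $\kappa_x\le1/4$. Let $\Pi_x$ follow the cluster model $(\mu_x,p_x)$.

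1. $p_x\ge(1-\kappa_x-\delta)(1-\kappa_x)/\tau$.
2. If the increments of $h$ are bounded by $A$, then $|Eh(N_x',N_x'')-Eh(\Pi_x)|\le CAm_x(\kappa_x+\epsilon)$.
3. $|\Pr(N_x=0)-e^{-\mu_x}|\le C\kappa_x$.

For the variance we delete blocks of samples, in the spirit of [6]. Divide time into consecutive blocks of length $b$, and let $F=\sum_xh(N_x',N_x'')$. Let $F_{i,r}$ be the value of $F$ when the samples in blocks $i,\dots,i+r-1$ are not counted. Put $Y_{i,r}=F_{i,r}-F_{i,r+1}$.

**Lemma 7.** We have
$${\rm Var}\,F\le8\sum_{i\le\lceil n/b\rceil}\Big(\sum_{r\ge0}2^{-r/2}\|Y_{i,r}\|_2\Big)^2 .$$
In particular, ${\rm Var}\,F\le CA^2\tau n$ if the increments of $h$ are bounded by $A$.

*Proofs.* Appendix B.

We also use Skorski's variance bound [6, Corollary 1]. It states that a stationary chain has ${\rm Var}\,M_0\le C\bar t/n$, where $\bar t=\min\{t\ge1:\bar d(t)\le1/4\}$. Since $\bar t\le\lceil4\tau\rceil$,
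$${\rm Var}\,M_0\le C\tau/n.\tag{4}$$

### 5.3 Bias

Let $\theta$ be regular. We claim that
$$|E\widehat M_\theta-EM_0|\le CD^9\min\{1,\epsilon^{3/5}\}.\tag{5}$$
Since $|\widehat M_\theta|\le\|g_D\|_\infty\le CD^5$, we may assume that $\epsilon\le1/32$. Since $\sum_xm_x=n$, it is enough to show, for each $x$, that
$$|EH_D(N_x',N_x'')-m_x\Pr(N_x=0)|\le CD^9m_x\epsilon^{3/5}.\tag{6}$$
Call $x$ *light* if $m_x/G_x\le\epsilon^{-2/5}$, and *heavy* otherwise.

For light $x$, (3) gives $\kappa_x\le2\epsilon^{3/5}\le1/4$. Then (6) follows from parts 2 and 3 of Lemma 6 and parts 1 and 3 of Lemma 3, because $D^2e^{-D/8}\le C/n$.

Now let $x$ be heavy, and drop the subscript. Lemma 5 bounds both $\|N-m\|_3$ and $\|N'-\theta N\|_3$ by $C\sqrt{Gm}$. In particular,
$$\Pr(N=0)\le\Pr(N<m/2)\le C(G/m)^{3/2}\le C\epsilon^{3/5}.$$
Beta variables satisfy the standard tail bound
$$\Pr\big(|B_{i,j}-\tfrac i{i+j}|>y\big)\le Ce^{-c(i+j)y^2}.\tag{7}$$
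Together with part 2 of Lemma 3, this gives, for $N\ge1$,
$$|H_D(N',N'')-g_D'(\theta)(N'-\theta N)|\le CD^9\min\Big\{N,\ \frac{|N'-\theta N|^3}{N^2}+N^{-1/2}\Big\}.$$
Use the first bound when $N<m/2$ and the second otherwise. The expectation of the left side is then at most $CD^9m(G/m)^{3/2}$. Finally, $|E(N'-\theta N)|\le m/n$. This proves (6), and hence (5).

### 5.4 Variance

Lemmas 3 and 7 give ${\rm Var}\,\widehat M_\theta\le CD^{10}\tau/n$. By (5), the squared bias is at most $CD^{18}\epsilon\le C\tau(\ln n)^{19}/n$. With (4) and Lemma 2, this proves part 1 of Theorem 3 and the second bound in Theorem 2.

For the first bound in Theorem 2, note that (5) also bounds the squared bias by $CD^{18}\epsilon^{6/5}\le C\tau^{6/5}/n$. It remains to remove the logarithms from the variance when $\theta=1/4$.

Take $h=H_D$ in Lemma 7, and delete the samples of block $i+r$ one at a time. Deleting $X_s=x$ changes $F$ by an increment $\xi_s$ of $H_D$. This increment is taken at a pair obtained from $(N_x',N_x'')$ by removing at most $v=(r+1)b$ occurrences.

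Let $\mathcal A_x=\{|N_x'-N_x/4|>N_x/32\}$. If $N_x\ge64v$ and $\mathcal A_x$ fails, the pair lies in the region where Lemma 4 bounds the increments by $C$. Hence
$$|\xi_s|\le Cv^6+CN_x^6\,I(\mathcal A_x).$$

Condition on $X_s=x$. Lemma 5 gives $\|N_x\|_{24}\le Cb(1+m_x)$. The event $\mathcal A_x$ forces $N_x<m_x/2$ or $|N_x'-N_x/4|>m_x/64$. So Lemma 5 with $q=48$ bounds its probability by $Cb^{48}(1+m_x)^{-24}$. By Cauchy–Schwarz,
$$E[N_x^{12}I(\mathcal A_x)\mid X_s=x]\le Cb^{36}.$$
Thus $\|Y_{i,r}\|_2\le C(r+1)^6b^{19}$, and Lemma 7 gives ${\rm Var}\,\widehat M_{1/4}\le Cb^{38}/n$. This completes the proof of Theorem 2. ∎

## 6 Proof of Theorem 3, Lower bound

Integrating Legendre's equation gives
$$u(1-u)L_k'(u)=u(1-u)\psi_k''(u)=-k(k+1)\psi_k(u).\tag{8}$$
So the hypothesis says that $\psi_k(\theta)=0$. Put $d=k+1$. We construct two priors by moment matching, as in [15], and then realise them by Markov chains. Constants in this section may depend on $\theta$, $k$ and $\tau$.

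### 6.1 A term that the two counts do not determine

Parametrise the cluster model by $a=\mu p$ and $\rho=1-p$. For $N=i+j\ge1$, we have $\Pr(\Pi=(i,j))=e^{-\mu}\Lambda_{i,j}(a,\rho)$, where
$$\Lambda_{i,j}(a,\rho)=\sum_{l=1}^N\frac1{l!}\binom{N-1}{l-1}a^l\rho^{N-l}\,\Xi_N(l,i).$$
Here $\Xi_N(l,i)$ is the probability that $\Pi'=i$, given $l$ clusters of total size $N$. Under this conditioning, the sizes form a uniformly random composition of $N$. So $\Xi_N$ does not depend on $(a,\rho)$, and $\Lambda_{i,j}$ is homogeneous of degree $N$. Also,
$$m=\frac a{(1-\rho)^2}=\sum_{N\ge1}Na\rho^{N-1}.\tag{9}$$

**Lemma 8.** The polynomial $a\rho^{d-1}$ is not a linear combination of the $\Lambda_{i,d-i}$, $0\le i\le d$.

*Proof.* Otherwise there are numbers $h_i$ with $\sum_i\Xi_d(l,i)h_i=I(l=1)$ for $1\le l\le d$. The moment $EB_{i,d-i}^r$ is a polynomial in $i$ of exact degree $r$. Hence $h_i=Ef(B_{i,d-i})$ for some polynomial $f$ of degree at most $d$.

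Divide $[0,1]$ into $d$ pieces by $d-1$ independent uniform points, one piece for each occurrence. The length assigned to the first part is $B_{i,d-i}$ when $\Pi'=i$. A uniform composition into $l$ clusters keeps a uniformly chosen set of $l-1$ of these points, and the kept points are again independent and uniform. Therefore
$$\sum_i\Xi_d(l,i)h_i=U_lf(\theta).$$

Write $f$ as a linear function plus a combination of $\psi_1,\dots,\psi_{d-1}$. Since $\psi_{d-1}(\theta)=0$, Lemma 1 places the vector $(U_lf(\theta))_{l\le d}$ in the span of $\lambda_{\cdot,0},\dots,\lambda_{\cdot,d-2}$. But $\lambda_{\cdot,0},\dots,\lambda_{\cdot,d-1}$ is a triangular basis of $\mathbb R^d$. By (1), the vector $(I(l=1))_{l\le d}$ has a nonzero last coordinate in this basis, a contradiction. ∎

### 6.2 Two priors

Let $r_0=\min\{1/8,1-1/\tau\}$. For $(a,\rho)\in[0,r_0]^2$, we have $\mu\le m\le1$ and $E2^{\Pi'+\Pi''}\le C$. By Lemma 8, there is a finitely supported signed measure $\omega$ on this square, of total variation norm $1$, such that
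$$\int\Lambda_{i,d-i}\,d\omega=0\quad(0\le i\le d),\qquad\int a\rho^{d-1}d\omega>0 .$$

Let $D=\lceil10\ln n\rceil$, with $n$ so large that $D\ge d$. Markov's inequality states that $\|f'\|_\infty\le2D^2\|f\|_\infty$ on $[0,1]$ when $\deg f\le D$. So the coefficient of $t^d$ is a functional of norm at most $(2D^2)^d$ on these polynomials. By duality, there is a signed measure $\sigma$ on $[0,1]$, of norm at most $1$, with
$$\int t^Nd\sigma=(2D^2)^{-d}I(N=d),\qquad0\le N\le D .$$

Push $\omega\otimes\sigma$ forward by $(a,\rho,t)\mapsto(ta,t\rho)$, and multiply the result by $e^{\mu}/3$. This gives a signed measure of norm at most $1$. Complete its positive and negative parts to probability measures $\Gamma_+$ and $\Gamma_-$ by adding atoms at $(0,0)$.

By homogeneity, the two resulting mixture laws of $\Pi$ agree at every $(i,j)$ with $1\le i+j\le D$. Each gives mass at most $C2^{-D}$ to $\{i+j>D\}$. Their total variation distance is therefore at most $C2^{-D}=o(1/n)$.

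On the other hand, (9) shows that the means $T_\pm=\int me^{-\mu}d\Gamma_\pm$ satisfy
$$T_+-T_-=\frac d3(2D^2)^{-d}\int a\rho^{d-1}d\omega+O(2^{-D})\ge cD^{-2d}.\tag{10}$$

### 6.3 Realisation by Markov chains

Fix a small $\gamma\in(0,1/2)$ and let $K=\lfloor\gamma n\rfloor$. Give the symbols $1,\dots,K$ parameters in $[0,r_0]^2$. Add a symbol $0$ with $\rho_0=0$ and $m_0=\mu_0=n-\sum_{x\ge1}m_x$. Define
$$\nu_x=\frac{\mu_x}{\sum_y\mu_y},\qquad P(x,y)=\rho_xI(y=x)+(1-\rho_x)\nu_y .$$
This chain is reversible, with $\pi_x=m_x/n$. Every row dominates $(1-r_0)\nu$, so $\bar d(t)\le r_0^t$ and $P\in\mathcal P_\tau$.

**Lemma 9.** Uniformly in the parameters, the law of $(N_x',N_x'')_{1\le x\le K}$ is within total variation distance $C\gamma+o(1)$ of that of independent cluster models.

*Proof.* Both $\nu$ and $\boldsymbol\pi$ give mass at least $1-\gamma$ to $0$. At a cost of $\gamma$, we may therefore start the chain from $\nu$. It is then a concatenation of i.i.d. runs. Each run has a label $x\sim\nu$ and a geometric length of mean $1/(1-\rho_x)$.

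Consider one of the two parts, of length $n_1=\theta_1n+O(1)$, where $\theta_1\in\{\theta,1-\theta\}$. Put $t=\theta_1\sum_y\mu_y$. Fix an ordered list of $\ell$ runs with nonzero labels and total length $n_1-z$. Let $W$ be the product of their probabilities.

In the cluster models, with the clusters listed in random order, this list has probability $e^{-t(1-\nu_0)}t^\ell W/\ell!$. The chain started from $\nu$ fills the part with exactly these complete runs and $z$ zeros with probability $\binom{z+\ell}\ell\nu_0^zW$, read as $0$ if $z<0$. The ratio of the second probability to the first is
$$\frac{\Pr({\rm Poisson}(t\nu_0)=z)}{\Pr({\rm Poisson}(t)=z+\ell)},$$
again read as $0$ if $z<0$.

The local limit theorem gives $\sqrt{2\pi s}\Pr({\rm Poisson}(s)=z)=e^{-(z-s)^2/2s}+o(1)$ as $s\to\infty$, uniformly in $z$. So the ratio is at least
$$1-\frac{(z-t\nu_0)^2}{2t\nu_0}-o(1).$$
In the cluster models, $Ez=t\nu_0+O(1)$ and ${\rm Var}\,z\le C\gamma\theta_1n$, while $t\nu_0\ge\theta_1n/2$. Hence $E(1-\text{ratio})_+\le C\gamma+o(1)$.

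The chain restarts from $\nu$ after a complete run, so the ratios for the two parts multiply. The lemma follows from $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$. ∎

Now draw the $K$ parameter pairs independently from $\Gamma_+$, or independently from $\Gamma_-$. The counts of $0$ are determined by the other counts. By Lemma 9 and Section 6.2, the two laws of the data are within distance $C\gamma+o(1)$.

Put $\Delta=K(T_+-T_-)/n$. In the cluster models, $\frac1n\sum_{x\ge1}m_xI(\Pi_x=(0,0))$ has mean $KT_\pm/n$ and variance at most $1/n$. Also, the counts of $1,\dots,K$ sum to less than $n$ with probability $1-o(1)$, which for the chain means that $0$ is seen. So Lemma 9 gives $|M_0-KT_\pm/n|\le\Delta/4$, except with probability $C\gamma+o(1)$.

On this event, an estimate with error less than $\Delta/4$ identifies the prior. The probabilities of an error of at least $\Delta/4$ under the two priors therefore sum to at least $1-C\gamma-o(1)$. This exceeds $1/2$ for a small fixed $\gamma$ and large $n$. Thus $R_n^{(2)}(\tau,\theta)\ge\Delta^2/64\ge cD^{-4d}$, by (10). The case $\theta=1/2$ follows from $L_2'(1/2)=0$. ∎

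## 7 Proof of Theorem 1

### 7.1 Upper bound

Fix $\tau$, so that $\epsilon\to0$. All $o(1)$ terms in this subsection are uniform over $\mathcal P_\tau$. By Lemma 7 and (4), the variances of $\widehat M_0^{\rm GT}$ and $M_0$ tend to zero.

There are at most $n\epsilon^{2/5}$ heavy symbols, and each is missing with probability $O(\epsilon^{3/5})$. They contribute $o(1)$ to both expectations.

In a cluster model, the total count equals $1$ with probability $\mu pe^{-\mu}=mp^2e^{-\mu}$. Lemma 6 with $h(i,j)=I(i+j=1)$ therefore gives
$$EM_0-E\widehat M_0^{\rm GT}=\sum_{x\text{ light}}\pi_x(1-p_x^2)e^{-\mu_x}+o(1).$$
By part 1 of Lemma 6, this lies between $-o(1)$ and $1-\tau^{-2}+o(1)$. Adding $\frac12(1-\tau^{-2})$ to GT gives the upper bound.

### 7.2 Lower bound

We may assume that $\beta=1/\tau<1$. We compare two sources on a very large alphabet $\{1,\dots,K\}$.

The first is the sticky chain with uniform $\boldsymbol\pi$ and redraw probability $\beta$. The redraws divide the sample into runs. A given composition of $n$ into $l$ run lengths has probability $\beta^{l-1}(1-\beta)^{n-l}$. The labels are independent and uniform, and $M_0\ge1-n/K$.

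The second is a mixture of i.i.d. sources. Draw $k\ge1$ with probability $\binom{n+k-1}n\beta^{k-1}(1-\beta)^{n+1}$. Draw $\boldsymbol\pi$ uniformly from the simplex on $k$ symbols, and give these symbols uniformly random distinct labels. (The event $k>K$ is negligible as $K\to\infty$.) Given $k$, all $\binom{n+k-1}n$ count vectors are equally likely. So the nonzero counts form a given composition with $l$ parts with probability
$$\sum_{k\ge l}\binom kl\beta^{k-1}(1-\beta)^{n+1}=\beta^{l-1}(1-\beta)^{n-l}.$$
Hence the distance between the two histogram laws tends to zero as $K\to\infty$.

For the second source, $M_0$ has the law of $B_{k-l,n+l}$ given $k$ and the counts. As $n\to\infty$, we have $k/n\to\beta/(1-\beta)$ and $l/n\to\beta$ in probability. Therefore $M_0\to\beta^2$ in probability.

Let $K$ grow fast enough with $n$. For any estimator with values in $[0,1]$, the average of the two risks is at least
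$$\tfrac12E[(\widehat M-1)^2+(\widehat M-\beta^2)^2]-o(1)\ge\tfrac14(1-\beta^2)^2-o(1).\qquad∎$$

## Appendix A: Proofs of Lemmas 1–4

Besides (8), we use the following classical facts [16]. On $[0,1]$ we have $|L_k|\le1$, and $\int_0^1L_k^2=1/(2k+1)$. Further,
$$\psi_k=\frac{L_{k-1}-L_{k+1}}{4k+2},\qquad\sum_{k\ge0}L_k(u)t^k=\big(1-2(1-2u)t+t^2\big)^{-1/2}.\tag{11}$$
Rodrigues' formula gives
$$l\int_0^1s^{l-1}L_k(s)\,ds=(-1)^k\lambda_{l,k}.\tag{12}$$

Write $1-2u=\cos\alpha$. Darboux's expansion [16, Theorem 8.21.4], rearranged in powers of $1/k$, states that
$$L_k(u)=k^{-1/2}\,{\rm Re}\Big[e^{\mathrm ik\alpha}\sum_{r=0}^3a_r(\alpha)k^{-r}\Big]+O(k^{-9/2}),\tag{13}$$
uniformly for $\alpha$ in compact subsets of $(0,\pi)$. The $a_r$ are continuous, and $a_0=\sqrt{2/(\pi\sin\alpha)}\,e^{\mathrm i(\alpha/2-\pi/4)}$. By (11), it follows that
$$\psi_k(u)=\sqrt{\frac{\sin\alpha}{2\pi}}\;k^{-3/2}\Big[\sin\big((k+\tfrac12)\alpha-\tfrac\pi4\big)+O(1/k)\Big].\tag{14}$$

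Finally, the definition of $\chi_k$ gives
$$\sum_{k\ge0}\chi_kz^k=\frac1{1-z}-\frac z{1-z}\Big(\frac{1+z}2\Big)^D .\tag{15}$$

### A.1 Proof of Lemma 1

We have $EB_{i,l-i}^r=\prod_{s=0}^{r-1}\frac{i+s}{l+s}$. So $U_l$ fixes linear functions. It also maps $u^{k+1}$ to $\lambda_{l,k}u^{k+1}$ plus terms of lower degree.

On polynomials vanishing at $0$ and $1$, use the inner product $\langle f,g\rangle=\int_0^1fg\,\frac{du}{u(1-u)}$. By (8), the $\psi_k$ are orthogonal, and $\deg\psi_k=k+1$. For $i,j\ge1$, the expectation $Ef(B_{i,j})$ is a constant multiple of $\langle f,u^i(1-u)^j\rangle$. This shows that $E\psi_k(B_{i,j})=0$ for $k\ge i+j$; the cases $i=0$ and $j=0$ are immediate.

It also shows that $U_l$ is symmetric on this space. A symmetric operator that does not raise degrees is diagonal in the orthogonal polynomials, so $U_l\psi_k=\lambda_{l,k}\psi_k$.

By (12), the left side of (1) is the Legendre expansion of $ls^{l-1}$ evaluated at $s=0$. ∎

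### A.2 Proof of Lemma 2

For $\theta=1/4$ we have $\alpha=\pi/3$. The sine in (14) is then $\sin(k\pi/3-\pi/12)$, whose absolute value is at least $\sin(\pi/12)$. It remains to show that no $\psi_k(1/4)$ vanishes. By (8), it is enough to consider $L_k'(1/4)$. By (11),
$$\sum_{k\ge1}L_k'(1/4)\,t^{k-1}=-2\sum_{j\ge0}\binom{-3/2}j(t^2-t)^j .$$
Thus $L_k'(1/4)/2$ is an integer combination of the numbers $\binom{-3/2}j$ with $j\le k-1$, and the coefficient at $j=k-1$ is $\pm1$. The power of $2$ in the denominator of $\binom{-3/2}j=\pm\frac{3\cdot5\cdots(2j+1)}{2^jj!}$ strictly increases with $j$. So the combination is nonzero.

Next, let $J\subset(0,1)$ be a compact interval. By (13) and (14), we have $k^3\psi_k^2+kL_k^2\ge c_J>0$ on $J$ for large $k$. The set $\{u\in J:|\psi_k(u)|<k^{-3}\}$ consists of $O(k)$ intervals, and on them $|\psi_k'|=|L_k|\ge c_J'k^{-1/2}$. Its measure is therefore $O(k^{-3/2})$. The Borel–Cantelli lemma finishes the proof, since the zeros of the $\psi_k$ form a countable set. ∎

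### A.3 Proof of Lemma 3

*Part 1.* Write $g=g_D$. Regularity and $|L_k|\le1$ give $\|g'\|_\infty\le CD^5$. Also, $g(0)=1$.

Put $\Phi(y,z)=(y+z)g(y/(y+z))$, with $\Phi(0,0)=0$. Let $Z'$ and $Z''$ be independent Gamma variables of shapes $i$ and $j$. Their sum is independent of $Z'/(Z'+Z'')\sim B_{i,j}$, so $H_D(i,j)=E\Phi(Z',Z'')$.

A standard exponential variable $Z$ satisfies $Ef(Z)-f(0)=Ef'(Z)$ for Lipschitz $f$. Hence the two increments of $H_D$ at $(i,j)$ are
$$E[g(B)+(1-B)g'(B)]\quad\text{and}\quad E[g(B)-Bg'(B)],\qquad B=B_{i,j}.\tag{16}$$
Both are bounded by $CD^5$.

*Part 2.* Let $T\sim{\rm Bin}(D,1/2)$. Using (8) and summing over $k\le T$, we get
$$g(\theta)=E[(-1)^T(T+1)],\qquad-\theta(1-\theta)g''(\theta)=E[(-1)^TT(T+1)(T+2)].$$
Both vanish, being multiples of $D$-th differences of polynomials of degree less than $D$. Markov's inequality gives $\|g'''\|_\infty\le CD^9$. Now apply Taylor's formula.

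*Part 3.* Give each occurrence an independent standard exponential weight. A cluster then has an exponential weight of mean $1/p$. The representation through $\Phi$ gives $E[H_D(\Pi)\mid l]=(l/p)U_lg(\theta)$. So it suffices to prove that
$$|U_lg(\theta)-I(l=1)|\le CD^2e^{-D/8}\qquad(l\ge1).\tag{17}$$
By Lemma 1, $U_lg(\theta)=\sum_{k<l}\chi_k(-1)^k(2k+1)\lambda_{l,k}$.

If $l\le D/4$, Hoeffding's inequality gives $1-\chi_k\le e^{-D/8}$ for $k<l$. Then (17) follows from (1).

If $l>D/4$, then $l\ge2$. By (12),
$$U_lg(\theta)=l\int_0^1s^{l-1}f(s)\,ds,\qquad f=\sum_k\chi_k(2k+1)L_k .$$
The range $s\le1/2$ contributes at most $(D+1)^22^{-D/4}$.

For $s\ge1/2$ we use Laplace's integral: $L_k(s)=Ez^k$, where $z=1-2s+2\mathrm i\sqrt{s(1-s)}\cos V$ and $V$ is uniform on $[0,\pi]$. Here $|z|\le1$ and ${\rm Re}\,z\le0$. So $|1-z|\ge1$ and $|1+z|/2\le2^{-1/2}$. Applying $1+2z\frac d{dz}$ to (15) gives
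$$f(s)=E\frac{1+z}{(1-z)^2}+O(D2^{-D/2}).$$
By (11), the expectation equals
$$\lim_{t\uparrow1}\sum_k(2k+1)L_k(s)t^k=\lim_{t\uparrow1}\frac{1-t^2}{(1-2(1-2s)t+t^2)^{3/2}}=0 .$$
This proves (17). ∎

### A.4 Proof of Lemma 4

We first show that, uniformly in $D$,
$$|g_D(u)|+|g_D'(u)|\le C\qquad(1/8\le u\le3/8).\tag{18}$$
The number $-e^{\mathrm i\pi/3}$ is a cube root of unity. So (11) and (13) give
$$(-1)^kk^{3/2}\psi_k(1/4)=\sum_{r=0}^3b_r(k)k^{-r}+O(k^{-4}),$$
where each real sequence $b_r$ has period $3$. By Section A.2, neither $b_0$ nor the left side ever vanishes. The reciprocal therefore has an expansion of the same form. Multiplying it by (13), we obtain
$$(-1)^k(2k+1)\frac{L_k(u)}{\psi_k(1/4)}=\sum_{s=-1}^2\sum_{j=0}^2k^s\,{\rm Re}[c_{s,j}(\alpha)z_j^k]+O(k^{-2}),$$
where $z_j=e^{\mathrm i(\alpha+2\pi j/3)}$ and the coefficients are bounded.

For $1/8\le u\le3/8$ we have $\pi/6<\alpha<\pi/2$, so all three $z_j$ stay away from $1$. The sums $\sum_{k\ge1}\chi_kk^sz_j^k$ are then bounded uniformly in $D$. For $s\ge0$, this follows by applying $(z\frac d{dz})^s$ to (15), since $|1+z_j|/2\le1-c$. For $s=-1$, it follows by summation by parts, since $\chi_k/k$ decreases. This bounds $g_D'$, and (18) follows from $g_D(1/4)=0$.

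By Lemma 1, only the terms with $k<N$ contribute to $H_D$ at pairs of total at most $N$. At such pairs, regularity gives $|H_D|\le CN^6$ for every $D$. This is the first claim.

At the same pairs, Hoeffding's inequality gives $|H_D-H_{4N}|\le CN^6e^{-N/2}\le C$ when $D\ge4N$. For the second claim we may therefore assume that $D\le4N$. If $|i-N/4|\le N/16$, then (7) shows that $B_{i,j}\in[1/8,3/8]$ except with probability $Ce^{-cN}$. By (16) and (18), the increments are bounded by $C+CD^5e^{-cN}\le C$. ∎

## Appendix B: Proofs of Lemmas 5–7

### B.1 Proof of Lemma 5

Write $G=G_x$. The function $v(y)=\sum_{t<b}P^t(y,x)$ takes values in $[0,G]$ and has stationary mean $b\pi_x$. Hence
$$\varphi=\sum_{t\ge0}(P^t(\cdot,x)-\pi_x)=\sum_{j\ge0}(P^{jb}v-b\pi_x)$$
satisfies $|\varphi|\le2G$.

Split $J$ into at most $1+m_x/G$ intervals $[s,t)$, each of length at most $2G/\pi_x$. The variables
$$N_x([s,t))-(t-s)\pi_x+\varphi(X_t)-\varphi(X_s)$$
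are martingale differences. It follows that, from any starting state, the expected count in an interval of this length is at most $6G$.

Expand the $q$-th power of this count over ordered times and use the Markov property. Its $q$-th moment is at most $q!(6G)^q$. So each martingale difference $d_j$ has $\|d_j\|_q\le C_qG$. Burkholder's inequality $\|\sum d_j\|_q\le C_q(\sum\|d_j\|_q^2)^{1/2}$ proves the bound, for any initial law.

The visits to $x$ form a stationary renewal process. Given $X_s=x$, the visits before $s$, read backwards, therefore have the same law as the visits after $s$. Splitting $J$ at $s$ gives the conditional bound. ∎

### B.2 Proof of Lemma 6

Drop the subscript from $\kappa$, $p$ and $\mu$, and extend the chain to all times. Put $\eta=\pi_xp=\mu/n$.

Let $Q(t)=\Pr(N_x([1,t])=0)$, with $Q(t)=1$ for $t\le0$. For $t\ge0$, stationarity gives
$$f(t):=Q(t)-Q(t+1)=\Pr(X_0=x,\ N_x([1,t])=0).$$
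The function $f$ is nonincreasing, and $\sum_{t=0}^{w-1}f(t)=\kappa$. Hence
$$\eta=f(w)\le f(w/2)\le2\kappa/w\le\kappa .$$

*Part 1.* Start at $X_0=x$. Except with probability $\kappa+\delta$, there is no visit in $(w,2w]$. In that case the last visit in $[0,w]$ is followed by $w$ steps without a return. So $1-\kappa-\delta\le p\Sigma$, where $\Sigma=\sum_{t=0}^wP^t(x,x)$.

We also have $\Sigma\le\tau+w\pi_x$. The strong Markov property gives $w\pi_x\le\kappa\Sigma$. Thus $\Sigma\le\tau/(1-\kappa)$, and part 1 follows.

*Part 2.* We use Lindeberg's replacement method. For $1\le t\le n$, let $\mathbf e_t\in\{(1,0),(0,1)\}$ indicate the part containing $t$, and put $W_t=I(X_t=x)\mathbf e_t$. Let $V_t=\zeta_tS_t\mathbf e_t$, where $\zeta_t$ is Bernoulli$(\eta)$ and $S_t$ is geometric with mean $1/p$. These variables are independent of each other and of the chain. Subscripts such as $<t$ denote sums over the corresponding times in $[1,n]$.

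Replace $W_t$ by $V_t$ for $t=1,\dots,n$ in turn. Write $\partial h(y)=h(y+\mathbf e_t)-h(y)$. Since $\eta\Pr(S_t>k)=\pi_x\Pr(S_t-1=k)$, step $t$ changes the expectation of $h$ by
$$\pi_x\Big(E\,\partial h\big(V_{<t}+(S_t-1)\mathbf e_t+W_{>t}\big)-E\big[\partial h(V_{<t}+W_{>t})\mid X_t=x\big]\Big).\tag{19}$$

For all but at most $2w$ values of $t$, the interval $[t,t+w]$ lies in one part. Fix such a $t$ and condition on $X_t=x$. The number of consecutive return gaps of length at most $w$ after time $t$ has the law of $S_t-1$. We make three comparisons.

- Except with probability $\kappa+\delta$, there is no visit in $(t+w,t+2w]$. In that case the number of these gaps equals $Z=N_x((t,t+w])$, and $W_{>t}=Z\mathbf e_t+W_{>t+2w}$.
- At a total variation cost of $\delta$, we may replace $W_{>t+2w}$ by a stationary copy independent of $Z$.
- In the stationary copy, $W_{>t+2w}=W_{>t}$ except with probability $2\kappa$.

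The two arguments of $\partial h$ in (19) are therefore within total variation distance $4\kappa+3\delta$. The total replacement error is at most $2A\pi_x[n(4\kappa+3\delta)+2w]$.

It remains to replace the binomial numbers of clusters in $\sum_tV_t$ by Poisson variables with means $\theta\mu$ and $(1-\theta)\mu$. They can be coupled with expected total discrepancy at most $n\eta^2+2\eta$. Each unmatched cluster costs at most $A/p$ in expectation. This adds at most $A\pi_x(n\kappa+2)$ and proves part 2.

*Part 3.* Let $t\ge w$. In the event defining $f(t)$, drop the restriction on the times in $(w,2w]$. This raises its probability by at most
$$\Pr\big(X_0=x,\ N_x([1,w/2])=0,\ N_x((w,2w])>0\big)\le f(w/2)(\kappa+\delta).$$
The enlarged event has probability within $\eta\delta$ of $\eta Q(t-2w)$. Moreover, $0\le Q(t-2w)-Q(t)\le2\kappa$. Hence
$$|f(t)-\eta Q(t)|\le\frac{2\kappa}w(3\kappa+2\delta)\qquad(t\ge w).$$
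For $t<w$, we have $0\le f(t)-\eta Q(t)\le f(t)$. Iterating $Q(t+1)=(1-\eta)Q(t)-(f(t)-\eta Q(t))$ gives
$$|Q(n)-(1-\eta)^n|\le\kappa+\min\{n,1/\eta\}\frac{2\kappa}w(3\kappa+2\delta).$$

If $\kappa\le2\delta$, the right side is at most $C\kappa$, because $n\delta\le1$. Otherwise,
$$2w\eta\ge Q(w)-Q(3w)\ge Q(w)(\kappa-\delta)\ge3\kappa/8,$$
and the right side is again at most $C\kappa$. Finally, $|(1-\eta)^n-e^{-n\eta}|\le\eta\le\kappa$. ∎

### B.3 Proof of Lemma 7

Let $\mathcal F_i$ be generated by the first $i$ blocks. The variable $F-\sum_rY_{i,r}$ is $\mathcal F_{i-1}$-measurable. So the $i$-th martingale difference of $F$ is
$$\sum_{r\ge0}\big(E[Y_{i,r}\mid\mathcal F_i]-E[Y_{i,r}\mid\mathcal F_{i-1}]\big).$$

For $r\ge1$, the variable $Y=Y_{i,r}$ depends only on the blocks before $i$ and the blocks from $i+r$ onwards. Let $\nu$ and $\nu'$ be the conditional laws of the latter blocks given $\mathcal F_i$ and $\mathcal F_{i-1}$. Their total variation distance is at most $2^{1-r}$. By Cauchy–Schwarz,
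$$|\nu Y-\nu'Y|^2\le2^{2-r}(\nu Y^2+\nu'Y^2).$$
The $r$-th term thus has $L^2$ norm at most $2^{(3-r)/2}\|Y_{i,r}\|_2$. This bound also holds for $r=0$. Minkowski's inequality and the orthogonality of martingale differences give the first claim. The second follows from $|Y_{i,r}|\le A\min\{b,n\}$. ∎
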